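# A polylogarithmic gap for general dual-feasible functions when no item exceeds the capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

General dual-feasible functions give lower bounds for the cutting stock problem in which item sizes may be negative. We show that, if the bins have capacity 1 and the sizes lie in $[-L,1]$ with $L\ge1$, then the best such bound $z$ is within $O(\log^4(z+L+1))$ of the optimum. For $n\ge2$ items of size at most 1, the gap is $O(\log^4 n)$, however large the negative items are. For rational sizes, a packing and a function that meet these estimates can be computed in time polynomial in $n$ and in the encoding length of the sizes. If sizes may exceed the capacity by any fixed positive amount, the asymptotic worst-case ratio of the best bound is only $1/2$.

Keywords: Integer linear programming; dual-feasible functions; cutting stock; integrality gap.

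## 1 Introduction

For positive item sizes, the strength of dual-feasible functions is well understood. The best function attains the value of the relaxation of Gilmore and Gomory [9]. Karmarkar and Karp [14] proved that this value is within $O(\log^2\mathrm{OPT})$ of the optimum, and Hoberg and Rothvoss [11] reduced the error to $O(\log\mathrm{OPT})$. The error is not bounded by a constant [16], and it can be $\Omega(\log^*\mathrm{OPT})$ [4].

Rietz, Alves, Valério de Carvalho and Clautiaux [17] constructed dual-feasible functions on the whole real line. One of their aims was to obtain strong bounds for a cutting stock problem with sizes of both signs, which models extra space in containers and balance constraints. Later work [1, 15] studied the maximality and extremality of these functions. Those properties compare one function with another, and they do not tell how far the bounds are from the optimum. To our knowledge, no guarantee better than an elementary factor 2 was known for the problem in general.

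In this paper, we prove a theorem of Karmarkar–Karp type for this problem, under the sole assumption that no size exceeds the capacity. The best general dual-feasible function misses the optimum by a term that is polylogarithmic in the number of items. If the sizes are also bounded from below, the term is polylogarithmic in the optimum itself. Without the assumption, the factor 2 cannot be improved.

The classical proofs use the fact that a bin with many items contains mostly small ones, so that rounding their sizes is cheap. With both signs, a bin may contain arbitrarily many items of absolute value near 1, or much larger, and this argument fails. We replace it by three rounding principles.

Several ingredients have earlier sources. Principle I is related to the exchange of subsets with equal sums in [6, 12]. Our exchanges use unequal sums and need no integer data. Principle II combines iterated grouping [14], in the form of a discrepancy bound for permutations [3, 5], with a new way of filling slots from both sides. Principle III uses a Steinitz-type ordering as in [7], the rounding method of [2], and the treatment of small items as a divisible quantity [8, 13]. The idea of gluing items together appears in [18].

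Section 2 contains the definitions and the main theorem. The rounding principles are proved and combined in Section 3. Section 4 shows what happens when a size exceeds the capacity, and when only the functions constructed in [17] are used. Section 5 lists the questions that remain.

## 2 General dual-feasible functions and their bounds

**Definition 1.** *A function $f:\mathbb R\to\mathbb R$ is a* general dual-feasible function (general DFF) *if $\sum_i x_i\le1$ implies $\sum_i f(x_i)\le1$ for every finite family of real numbers. It is* maximal *if no other general DFF dominates it pointwise.*

A *multiset* $a$ is a finite collection of items with real sizes, identified with its vector of multiplicities. We write $|a|$ for its number of items and $\ell(a)$ for its *load*, the sum of their sizes. Logarithms have base 2, and all constants in $O(\cdot)$ are absolute.

An instance is a multiset $b$ with $b_i\ge1$ items of size $\ell_i$, for distinct $\ell_1,\dots,\ell_p$. Let $n:=|b|$. A *pattern* is any multiset of these sizes with load at most 1. The optimum $\mathrm{OPT}$ is the least number of patterns, or bins, into which $b$ can be partitioned. A *fractional packing* is a finite family of patterns $a^j$ with weights $x_j>0$ and $\sum_jx_ja^j=b$. Let $z_{LP}$ be the infimum of $\sum_jx_j$ over all fractional packings, and let

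$$B(f):=\sum_{i=1}^p b_if(\ell_i),\qquad z_{DFF}:=\sup\{B(f): f\text{ is a general DFF}\}.$$

Applying Definition 1 to each pattern gives $z_{DFF}\le z_{LP}\le\mathrm{OPT}$.

**Theorem 1.** *Let all sizes lie in $[-L,1]$, where $L\ge1$.*

*(a) $\mathrm{OPT}-z_{DFF}=O(\log^4(z_{DFF}+L+1))$.*

*(b) $\mathrm{OPT}-z_{DFF}=O(\log^4(n+1))$, independently of $L$.*

*(c) For rational sizes, a deterministic algorithm computes a packing into $M$ bins and a general DFF $f$ such that $M-B(f)$ obeys both estimates. Its running time is polynomial in $n$ and in the encoding length of the sizes.*

We first record two elementary facts.

**Lemma 1.** *If a multiset $a$ can be partitioned into patterns, then it can be partitioned into at most $\max\{1,2\ell(a)\}$ patterns. This applies in particular if all sizes are at most 1.*

*Proof.* Merge two patterns whenever their joint load is at most 1. If $q\ge2$ patterns remain, arrange them in a cycle. Each consecutive pair has load above 1, and hence $2\ell(a)>q$. □

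**Proposition 1.** *Let all sizes be at most 1. If $u\in\mathbb R^p$ satisfies $u^\top a\le1$ for every pattern $a$, then*

$$f_u(x):=\begin{cases}u_i,&\text{if }x=\ell_i,\\ 3\min\{0,\lfloor x\rfloor\},&\text{if }x\notin\{\ell_1,\dots,\ell_p\}\end{cases}$$

*is a general DFF. Moreover, $z_{DFF}=z_{LP}$, and a maximal general DFF attains this value.*

*Proof.* Consider numbers with sum at most 1. Let $a$ be the multiset of those in $\{\ell_1,\dots,\ell_p\}$, and let $-k$ be the sum of $\min\{0,\lfloor x\rfloor\}$ over the others. Then $\ell(a)\le1+k$, and the function values add up to $u^\top a-3k$. If $k=0$, this is at most 1. If $k\ge1$, Lemma 1 bounds it by $2(1+k)-3k\le1$.

As a function of the demand vector, $z_{LP}$ is finite and sublinear on $\mathbb R_+^p$. A subgradient $u$ at the interior point $b$ satisfies $u^\top b=z_{LP}(b)$ and $u^\top a\le z_{LP}(a)\le1$ for all patterns $a$. Thus $B(f_u)=z_{LP}$. Every general DFF above $f_u$ is bounded at $x$ by $1-f_u(1-x)$. The supremum of a chain of such functions is therefore a general DFF, and Zorn's lemma gives a maximal one. □

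The main work lies in the following statement, which is proved in Section 3.

**Theorem 2.** *Let all sizes lie in $[-L,1]$, where $L\ge1$. Let finitely many patterns $a^j$ with weights $x_j>0$ satisfy $\sum_jx_ja^j\le b$ and $\sum_jx_j\le z$. Then $b$ contains at most $z$ disjoint patterns whose total load is at least*

$$\sum_jx_j\ell(a^j)-O(\log^4(z+L+1)).$$

*Proof of Theorem 1(a) and (b).* Apply Theorem 2 to a fractional packing of weight at most $z:=z_{DFF}+1$. Since $\sum_jx_j\ell(a^j)=\ell(b)$, the load of the remaining items is at most $O(\log^4(z+L+1))$. Packing them by Lemma 1 proves (a).

If some size is at most $-n$, then $\mathrm{OPT}=1$, while $f\equiv0$ shows that $z_{DFF}\ge0$. Otherwise, we may take $L\le n$. Since $z_{DFF}\le n$, part (b) follows from (a). □

## 3 Rounding principles

We will also use *fractional multisets*, whose multiplicities are nonnegative reals. Let $\mu(\le\theta)$ be the total multiplicity in $\mu$ of the sizes at most $\theta$, and define

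$$\operatorname{dist}(\mu,\nu):=\max_{\theta\in\mathbb R}|\mu(\le\theta)-\nu(\le\theta)|.$$

Suppose that $\mu$ is written as a list of weighted slots in nondecreasing order of size. Let $b$ be a multiset with sizes $\beta_1\le\beta_2\le\cdots$ and $\operatorname{dist}(b,\mu)\le\Delta$. If a slot of size $s$ is preceded by total weight $W$, then $b$ has at least $W-\Delta$ items of size at most $s$, and at most $W+\Delta$ items of size below $s$. Hence

$$\beta_r\le s\quad\text{for }1\le r\le W-\Delta,\qquad \beta_r\ge s\quad\text{for }W+\Delta<r\le|b|.\tag{1}$$

**Lemma 2.** *If $b$ is a multiset and $\operatorname{dist}(b,\mu^1+\dots+\mu^r)\le\Delta$, then $b$ contains disjoint multisets $b^1,\dots,b^r$ with $\operatorname{dist}(b^k,\mu^k)\le\Delta+r+1$.*

*Proof.* Define multisets $c^k$ by $c^k(\le\theta):=\lfloor\mu^k(\le\theta)\rfloor$. Their sum $c$ satisfies $\operatorname{dist}(b,c)\le\Delta+r$. Sort $b$ and $c$. For $i\le\min\{|b|,|c|\}$, put the $i$-th item of $b$ into $b^k$ if the $i$-th item of $c$ comes from $c^k$.

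Now $b^k(\le\theta)$ and $c^k(\le\theta)$ count the items of $c^k$ in two initial segments of $c$. The lengths of these segments are $\min\{b(\le\theta),|c|\}$ and $c(\le\theta)$, which differ by at most $\Delta+r$. □

### 3.1 Principle I

The first principle simplifies a multiset without increasing its load. Let $N\ge2$ be an integer. Call a multiset $a$ *sparse* if $\prod_i(a_i+1)\le N^6$, that is, if it has at most $N^6$ sub-multisets.

**Proposition 2.** *Let $|a|\le N$. There is a random multiset $a'$, using only sizes that occur in $a$, such that:*

1. *$|a'|=|a|$ and $\ell(a')\le\ell(a)$ always hold;*
2. *$\|\mathbb E a'-a\|_1\le1/N$;*
3. *$a'$ is sparse with probability at least $1-1/N^2$.*

*Proof.* Put $Q:=N^4$. We start at $a$ and perform $Q$ rounds. If the current multiset $c$ is sparse, a round leaves it unchanged. Otherwise, since $N^6\ge(N+1)Q$, it has distinct sub-multisets $s^0,\dots,s^Q$ with the same number of items. Number them by nondecreasing load, choose $r\in\{1,\dots,Q\}$ uniformly, and add $v:=s^{r-1}-s^r$ to $c$. The result is a multiset, and property (1.) is preserved.

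The mean of $v$ telescopes:

$$\mathbb Ev=(s^0-s^Q)/Q,\qquad\|\mathbb Ev\|_1\le N^{-3}.\tag{2}$$

Since $v$ is a nonzero integer vector whose entries add up to zero, $\|v\|_2^2\ge2$. Therefore

$$\mathbb E\|c+v\|_2^2-\|c\|_2^2\ge2-2N\cdot N^{-3}\ge1.$$

Let $w_t$ be the probability that the multiset is not sparse after $t$ rounds. The squared norm stays in $[0,N^2]$, so $\sum_{t<Q}w_t\le N^2$. Together with (2), this proves (2.). The sequence $w_t$ is nonincreasing, so $w_Q\le N^2/Q$, which proves (3.). □

### 3.2 Principle II

A *request* $(A,s)$ asks for $A$ items with load at most $As$. The difference between $As$ and the load supplied is its *shortfall*. Using only items smaller than $s$ can cause a shortfall proportional to $A$. The next lemma avoids this by mixing smaller and larger items.

**Lemma 3.** *Let $C_0,\dots,C_q$, with $q\ge1$, be disjoint multisets of $A$ items each, with sizes in $[-1,1]$. Suppose that, for $r=1,\dots,q$, all sizes in $C_{r-1}$ are at most $s_r$ and all sizes in $C_r$ are at least $s_r$. Then the requests $(A,s_1),\dots,(A,s_q)$ can be served by disjoint sets of these items, with total shortfall at most $2(1+\log q)$.*

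*Proof.* Let $r$ be odd. Starting from $C_{r-1}$, replace its items one at a time by those of $C_r$. The load grows from at most $As_r$ to at least $As_r$. Serve request $r$ with the last multiset whose load is at most $As_r$. The shortfall is at most $\max C_r-\min C_{r-1}$. The corresponding intervals do not overlap for different odd $r$, so these shortfalls add up to at most 2.

Exactly $A$ items of $C_{r-1}+C_r$ are left, and they lie between the neighbouring even-numbered requests. These leftovers, together with $C_q$ if $q$ is even, satisfy the hypothesis for the $\lfloor q/2\rfloor$ even-numbered requests. Induction completes the proof. □

To choose which requests to serve, we use iterated grouping. A system of *quotas* on a finite index set $J$ consists of constraints $\sum_{j\in J_i}y_j\le m_i$, with disjoint sets $J_i\subseteq J$ and integers $m_i$. A *cost* is a linear form with nonnegative coefficients.

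**Lemma 4.** *Let $y\in[0,1]^J$ satisfy a system of quotas and $\sum_jy_j\le N$. Let at most four costs be given, together with a list in which every index occurs at most $R$ times, where $R\ge1$ is an integer. Then some $\hat y\in\{0,1\}^J$ satisfies the quotas, has no cost above that of $y$, and is such that the sum of $\hat y_j-y_j$ over any segment of the list has absolute value $O(R\log(NR))$.*

*Proof.* We can preserve the values of any $q$ linear forms, keep the quotas, fix the integer coordinates, and move to a point of $[0,1]^J$ with at most $2q$ fractional coordinates. To see this, take a vertex of the resulting polytope, with $F$ fractional coordinates. A tight quota that involves one of them involves at least two. Hence $F\le q+F/2$.

First cut the list into at most $NR+1$ consecutive blocks of $y$-weight at most 2. Make the above move, preserving the block weights and the costs. Prefix sums change by at most 2, and at most $2(NR+5)$ fractional coordinates remain.

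Suppose that $F\ge40$ fractional coordinates remain. Cut the list into at most $F/8+1$ blocks, each with at most $8R$ occurrences of fractional indices, and make the same move. Prefix sums change by at most $8R$, and at most $F/4+10\le F/2$ fractional coordinates remain. After $O(\log(NR))$ moves there are fewer than 40, and we round them down. □

**Proposition 3.** *Let $b$ and $a^j$, $j\in J$, be multisets with sizes in $[-1,1]$, and let $x\in[0,1]^J$. Suppose that*

$$|a^j|\le N,\qquad\sum_jx_j\le N,\qquad\operatorname{dist}\Big(b,\sum_jx_ja^j\Big)\le\Delta.$$

*Let a system of quotas satisfied by $x$, at most three costs, and at most two linear orders of $J$ be given. Put $\Gamma:=\Delta+\log^3N$. Then there are $k\in\mathbb Z_+^J$ and disjoint sub-multisets of $b$, of which $k_j$ are called* substitutes *for $a^j$, such that:*

1. *every substitute for $a^j$ has load at most $\ell(a^j)$, and the differences add up to $O(\Gamma\log N)$;*
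2. *$k$ satisfies the quotas, and has no cost above that of $x$;*
3. *in each order, all prefix sums of $k-x$ have absolute value $O(\Gamma)$.*

*Proof.* Apply Proposition 2 to each $a^j$. Divide the weight $x_j$ among the outcomes according to their probabilities, and discard the outcomes that are not sparse. We obtain pairs $(j,a')$ with a weight vector $y$. The discarded weight is at most $1/N$, and

$$\Big\|\sum y_{j,a'}a'-\sum_jx_ja^j\Big\|_1\le2,\qquad \sum y_{j,a'}\big(\ell(a^j)-\ell(a')\big)\le1.\tag{3}$$

Write the multiplicities of $a'$ in binary. If the multiplicity of the size $s$ contains the power $A=2^h$, create a request $(A,s)$ with weight $y_{j,a'}$. A multiplicity $m$ creates at most $\log(m+1)$ requests. By sparsity, each pair has at most $6\log N$ requests. There are at most $1+\log N$ values of $A$.

For each $A$, list the requests by nondecreasing $s$, each represented by its pair. For each given order, list all pairs according to $j$. Apply Lemma 4 to the concatenation of these lists. The pairs inherit the quotas and costs from $J$, and the second sum in (3) is the fourth cost. We obtain a selection of pairs whose error on every segment is at most some $D=O(\log^2N)$.

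Let $\mu^A$ be the fractional multiset to which each request $(A,s)$ of weight $y_{j,a'}$ contributes multiplicity $Ay_{j,a'}$ at $s$. By (3) and Lemma 2, $b$ contains disjoint multisets $b^A$ with

$$\operatorname{dist}(b^A,\mu^A)\le\Delta':=\Delta+\log N+4.$$

Fix $A$. Sort $b^A$ and cut it into consecutive blocks $C_1,\dots,C_m$ of $A$ items, where $m=\lfloor|b^A|/A\rfloor$. Let $s_1\le\dots\le s_q$ be the sizes of the selected requests for this $A$, and put

$$E:=\lceil D+\Delta'/A\rceil+1.$$

Then $q\le(|b^A|+\Delta')/A+D\le m+E$. The $y$-weight that precedes the $i$-th selected request differs from $i-1$ by at most $D$. Thus, for $E<i\le m-E$, relation (1) gives

$$\max C_{i-E}\le s_i\le\min C_{i+E}.$$

At most $3E$ selected requests lie outside this range. Divide the others according to $i\bmod2E$. Different residues use different blocks, and Lemma 3 applies to each residue. Since $q=O(N\log^2N)$, the total shortfall for this $A$ is $O(E\log N)$.

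The sum of $E$ over all powers of two $A\le N$ is $O(\Gamma)$. Discard the $O(\Gamma)$ selected pairs that have an unserved request. For every other selected pair $(j,a')$, the items given to its requests form a substitute for $a^j$. Property (1.) follows from the shortfall estimate and the fourth cost. Discarding pairs preserves (2.). The prefix sums in (3.) are at most $D+1/N+O(\Gamma)$ in absolute value. □

### 3.3 Principle III

Proposition 3 needs a bound on the number of items in a pattern. The third principle removes this requirement. In this subsection, all sizes lie in $[-L,1]$, and $Z\ge\max\{22,L+1\}$ is an integer. A *grain* is a nonempty multiset of at most $Z^2$ items whose load has absolute value at most $1/Z$.

**Lemma 5.** *A multiset $a$ with $0\le\ell(a)\le1$ contains a* core *of at most $2Z^4$ items and a family of grains, all disjoint, whose joint load lies in $[\ell(a)-1/Z,\ell(a)]$.*

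*Proof.* Make every item of absolute value at most $1/Z$ a grain. Suppose that the rest has at least $Z^2$ items of each sign. Pick $Z^2$ of them successively, taking a negative item if the current sum is nonnegative, and a positive item otherwise. The $Z^2+1$ partial sums lie in $[-L,1]$, so two of them differ by at most $1/Z$. The items picked between these two form a grain. Set it aside and repeat.

At the end, one sign has fewer than $Z^2$ items, with total absolute value below $Z^3-Z^2$. If the other sign has at most $Z^4$ items, the remaining items form the core. Otherwise, discard all but $Z^4$ items of that sign. Those kept have total absolute value above $Z^3$. There are two cases.

1. The discarded items are positive. The core has load above 1, and the joint load is below $\ell(a)$. Discard negative grains one at a time, stopping just before the joint load would exceed $\ell(a)$.
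2. The discarded items are negative. The core has load below $-1$, and the joint load is above $\ell(a)$. Discard positive grains one at a time until the joint load is at most $\ell(a)$.

In both cases the load of the core ensures that the stopping point is reached. Each step changes the load by at most $1/Z$. □

The next proposition shows that a fractional family of grains can be used like a divisible material.

**Proposition 4.** *Let finitely many grains $g$, whose loads are all negative or all positive, have weights $w_g\in(0,1]$. Let $b$ be a multiset with $\operatorname{dist}(b,\sum_gw_gg)\le Z/2$. Let $\sigma>0$, and call $v_g:=\min\{\sigma,|\ell(g)|\}$ the* value *of $g$. Suppose that $d_1,\dots,d_m\ge0$, with $m\le Z$, satisfy*

$$\sum_id_i\le\Big(1-\frac1Z\Big)\sum_gw_gv_g-21Z^7\sigma.\tag{4}$$

*Put $t_i:=-d_i$ in the negative case and $t_i:=d_i$ in the positive case. Then $b$ contains disjoint multisets with loads in $[t_i-2/Z,t_i]$, for $i=1,\dots,m$.*

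*Proof.* We first build disjoint substitutes for some of the grains. In the positive case, reverse the signs of all sizes during this construction, which at most doubles the distance. We may thus assume that the loads are negative, that the distance is at most $Z$, and that all sizes lie in an interval of length $Z$. Let $\beta_1\le\beta_2\le\cdots$ be the sizes in $b$. For $r>|b|$, let $\beta_r$ be the right end of the interval.

Each item of a grain $g$ gives a slot of weight $w_g$. Sort the slots by size, and put $G:=3Z^3$. A slot preceded by weight $W$ belongs to group $h=\lfloor W/G\rfloor$. Every group has weight at most $G+1$. Call group $h$ *good* if $h\ge2$ and

$$\beta_{(h+2)G}-\beta_{(h-2)G+1}\le Z^{-3}.$$

Reserve for a nonempty good group the $G$ items with ranks in $((h-2)G,(h-1)G]$. By (1), these items exist, and their sizes lie in $[s-Z^{-3},s]$ for every slot size $s$ of the group.

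The differences displayed above add up to at most $4Z$. Hence at most $4Z^4+2$ groups are not good. Discard the grains with a slot in such a group. Their weight is at most $(4Z^4+2)(G+1)\le20Z^7$.

Multiply the remaining weights by $1-1/Z$, and round them to 0 or 1 as follows. Call a group *active* if more than $Z^2$ of its slots have fractional weight. As long as there are fractional grains, they outnumber the active groups. We can therefore change the fractional weights, preserving the weight of every active group and not decreasing the total value, until one more weight is 0 or 1. After a group becomes inactive, its weight grows by at most $Z^2$. Its final weight is at most

$$(1-1/Z)(G+1)+Z^2\le G.$$

The reserved items can thus fill the slots of all selected grains. Each substitute has a load of the same sign as its grain $g$, with absolute value between $v_g$ and $2/Z$. By (4), the total value of the substitutes is at least $\sum_i(d_i+\sigma)$.

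Restore the original signs. For each $i$ in turn, take substitutes until the absolute value of their load is at least $d_i$. This consumes value at most $d_i+\sigma$, so the supply suffices. In the negative case the load is as required. In the positive case, remove the last substitute if the load exceeds $d_i$. □

### 3.4 Combining the principles

It remains to deal with items of size below $-1$, which we call *large*. Replacing one large item by another may change a load greatly. We will therefore glue each large item to positive items, and exchange only the resulting compounds.

*Proof of Theorem 2.* Deleting patterns of negative load only increases $\sum_jx_j\ell(a^j)$. By also splitting weights, we may assume that $0\le\ell(a^j)\le1$ and $x_j\le1$. Put

$$Z:=\max\{Z_0,\lceil z\rceil,\lceil L\rceil+1\},\qquad N:=Z^{12},$$

where the absolute constant $Z_0\ge22$ is chosen in step 5.

**1. Shortening the patterns.** Apply Lemma 5 to every $a^j$, and discard the grains of load zero. Give each grain the weight $x_j$ of its pattern. For each sign separately, list the grains by nonincreasing absolute load. The grains in the shortest initial segment of weight at least $Z^9$ are *coarse*, and the others are *fine*. If there is no such segment, all grains of that sign are coarse.

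Let $c^j$ consist of the core and the coarse grains of $a^j$. Let $d_j^+$ and $d_j^-$ be the total absolute loads of its positive and negative fine grains. We regard these numbers as *claims*, to be met in step 5. Then

$$\lambda_j:=\ell(c^j)+d_j^+-d_j^-\in[\ell(a^j)-1/Z,\ell(a^j)]\subseteq[-1,1],$$

$$\sum_jx_j|c^j|\le2Z^5+2Z^2(Z^9+1)\le N.$$

Put $x'_j:=(1-1/Z)x_j$ if $|c^j|\le N$, and $x'_j:=0$ otherwise. This removes total weight at most 2, and hence

$$\sum_jx'_j\lambda_j\ge\sum_jx_j\ell(a^j)-3.\tag{5}$$

Steps 2 to 4 concern only the indices with $x'_j>0$.

**2. Forming compounds.** Treat the large items of $c^j$ in turn. Attach unused positive items of $c^j$ to the large item until the load is at least $-1$. If the positive items run out, attach also a positive claim $e$ such that load plus claim equals $-1$. Otherwise let $e:=0$. The result is a *compound* with weight $x'_j$. Its *nominal size*, load plus claim, lies in $[-1,0]$.

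The claims attached within $c^j$ add up to at most $d_j^+$. Indeed, if one of them is positive, then all positive items have been used and one compound has nominal size $-1$. In that case

$$\ell(c^j)+\sum e\le-1\le\lambda_j\le\ell(c^j)+d_j^+.$$

Let $\hat c^j$ be obtained from $c^j$ by replacing every compound with one item of its nominal size, and put $\hat d_j:=d_j^+-\sum e\ge0$. All sizes in $\hat c^j$ lie in $[-1,1]$, and

$$\ell(\hat c^j)+\hat d_j-d_j^-=\lambda_j.\tag{6}$$

Write $\sum_jx'_jc^j=\mu^0+\mu^1+\mu^2$, where the three terms contain the large items, the attached items and the other items. Then $\sum_jx'_j\hat c^j=\mu^2+\mu^3$, where $\mu^3$ contains the nominal sizes. Apply Lemma 2 to the items of $b$ that are not large, written as the sum of $\mu^1$, $\mu^2$ and a remainder. It gives disjoint multisets $b^1,b^2$ with sizes in $[-1,1]$ and $\operatorname{dist}(b^i,\mu^i)\le4$.

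**3. Rounding the compounds.** Apply Proposition 3 with one index for each compound, whose multiset consists of its attached items. The total weight is at most $N$, and the supply is $b^1$. The quotas require that each large size $\ell_i$ is used at most $b_i$ times. The cost is the claim $e$. The two orders are by nominal size and by the size of the large item.

By the quotas, we can complete every substitute with its own large item from $b$. We also give it the claim and the nominal size of the compound that it replaces. For each new compound, load plus claim is at most the nominal size, and the differences add up to $O(\log^4N)$. Let $b^0$ be the multiset of their large items and $b^3$ that of their nominal sizes. The two orders give

$$\operatorname{dist}(b^0,\mu^0)=O(\log^3N),\qquad\operatorname{dist}(b^3,\mu^3)=O(\log^3N).$$

**4. Rounding the patterns.** Apply Proposition 3 to the multisets $\hat c^j$ with weights $x'_j$, supply $b^2+b^3$ and $\Delta=O(\log^3N)$. Use no quotas, the three costs with coefficients $1$, $\hat d_j$ and $d_j^-$, and the order by $\lambda_j$. Let $k$ be the resulting vector.

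Each substitute for $\hat c^j$ becomes a bin, in which the items of $b^3$ are replaced by the compounds of step 3. Its positive claim is $\hat d_j$ plus the claims of these compounds, and its negative claim is $d_j^-$. By the cost inequalities of steps 3 and 4, there are at most $z$ bins, and their claims of each sign add up to at most

$$\sum_jx'_jd_j^\pm\le(1-1/Z)\sum_jx_jd_j^\pm.\tag{7}$$

Call load plus positive claim minus negative claim the *balance* of a bin. By (6), every balance is at most the corresponding $\lambda_j\le1$, and the balances add up to at least $\sum_jk_j\lambda_j-O(\log^4N)$. Summation by parts in the order of the $\lambda_j$ gives $|\sum_j(k_j-x'_j)\lambda_j|=O(\log^3N)$. By (5), the total balance is at least

$$\sum_jx_j\ell(a^j)-O(\log^4N).\tag{8}$$

**5. Meeting the claims.** Give every fine grain of $a^j$ the weight $x_j$, and every coarse grain the weight $x_j/Z$. Let $\mu^+$ and $\mu^-$ be the weighted sums of the positive and negative grains. Since $x'_j\le(1-1/Z)x_j$, we have

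$$\mu^++\mu^-\le b-\mu^0-\mu^1-\mu^2.$$

The right-hand side is at distance $O(\log^3N)$ from the unused multiset $b-b^0-b^1-b^2$. By Lemma 2, the latter contains disjoint multisets $b^+,b^-$ with $\operatorname{dist}(b^\pm,\mu^\pm)=O(\log^3Z)$. Choose $Z_0$ so that this bound is at most $Z/2$ for all $Z\ge Z_0$.

Fix a sign. If it has no fine grains, its claims are zero. Otherwise, let $\sigma$ be the least absolute load of its coarse grains. In Proposition 4, a coarse grain then has value $\sigma$, and the value of a fine grain is its absolute load. Hence

$$\sum_gw_gv_g\ge\sum_jx_jd_j^\pm+Z^8\sigma.$$

Since $(1-1/Z)Z^8\ge21Z^7$, inequality (7) implies (4) for the claims of the bins. Add to each bin the multiset that Proposition 4 takes from $b^\pm$.

After both signs have been treated, the load of each bin is at most its balance, and falls short of it by at most $4/Z$. All bins are therefore patterns, and (8) proves the theorem. □

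### 3.5 Computing the packing and the function

*Proof of Theorem 1(c).* If some size is at most $-n$, return one bin and $f\equiv0$. Otherwise assume that $L\le n$. Call a pattern *short* if it has at most $K:=12n^2$ items.

We follow the method of [14]. The ellipsoid method decides whether a rational polyhedron, given by a separation oracle, is empty. Its number of calls and its further running time are polynomial in the dimension and in the encoding length of one inequality [10]. If it reports emptiness, the inequalities returned by the oracle already have no common solution.

For $\gamma=1,\dots,n+1$, run this method on the system

$$u^\top b\ge\gamma,\qquad u^\top a\le1\quad\text{for all short patterns }a.$$

Given $u$, first test $u^\top b\ge\gamma$ and $u_i\le1$ for all $i$. If these hold, then $u\in[-n,1]^p$. Round $u$ down to multiples of $1/(nK)$. By dynamic programming, compute the least load for each number of items up to $K$ and each rounded value. This finds, in polynomial time, a short pattern $a$ that maximizes $u^\top a$ up to an error $1/n$. If $u^\top a>1$, return that inequality. Otherwise stop the run, since $nu/(n+1)$ satisfies all short-pattern inequalities.

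Let $\gamma$ be the first value for which emptiness is reported, which happens at the latest for $n+1$. By linear programming duality, the returned patterns and the single items support a fractional packing of weight below $\gamma$. The previous run gives a vector $u$ that satisfies all short-pattern inequalities and $u^\top b\ge\gamma-2$. For $\gamma=1$, take $u:=0$.

Now let $a$ be a pattern that is not short, and put $q:=\lceil|a|/K\rceil\le2|a|/K$. Pad $a$ with the fewest items of size zero that make their number a multiple of $q$. Sort the items and deal them cyclically into $q$ piles. Each pile has at most $K$ items. The loads differ by at most $n+1$, and their mean is at most 1. By Lemma 1, each pile, without the padding, splits into at most $2(n+2)\le6n$ short patterns. Hence $u^\top a\le6nq\le|a|/n$.

The vector $u'$ with $u'_i:=u_i-1/n$ therefore satisfies all pattern inequalities. Proposition 1 gives an explicit general DFF with $B(f_{u'})\ge\gamma-3$. In particular, $\gamma\le z_{DFF}+3$.

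Finally, apply Theorem 2 and Lemma 1 to the fractional packing. Here $Z=O(n)$, and the number and length of the patterns are polynomial. Apart from Proposition 2, the constructions consist of sorting, greedy choices and linear programming.

In Proposition 2, we maintain the probability distribution explicitly. A round needs at most $N^6+1$ sub-multisets of each outcome. After every round, Carathéodory's theorem reduces the support to at most $N+3$ outcomes. It does so while preserving the mean, the mean squared norm and the probability of being sparse, which are the only quantities used in the proof. Each round multiplies the common denominator by an integer of polynomial length. The whole computation is thus deterministic and polynomial. □

## 4 Examples

### 4.1 Sizes above the capacity

By Lemma 1, the function $f(x)=x$ gives at least half of the optimum on every feasible instance with $\mathrm{OPT}\ge2$. Once sizes above 1 are allowed, all general DFFs together have no better asymptotic guarantee.

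**Proposition 5.** *For every $\varepsilon>0$ and every integer $m\ge2$, there is a feasible instance with $3m+10$ items and seven sizes, all in $[-\varepsilon,1+\varepsilon]$, such that $z_{DFF}=m+2$ and $\mathrm{OPT}=2m+2$.*

*Proof.* Let $\delta:=\min\{\varepsilon/30,1/200\}$, and take the following items.

| size | $1+30\delta$ | $\frac12+\frac{\delta}{2m}$ | $-15\delta$ | $-10\delta$ | $-6\delta$ | $-\delta$ | $-\frac{\delta}{m}$ |
|---|---|---|---|---|---|---|---|
| demand | $2$ | $2m$ | $1$ | $2$ | $4$ | $1$ | $m$ |

For $r=15,10,6,1$, combine one item of the first size with $30/r$ items of size $-r\delta$. Give these patterns the weights $1/2$, $2/3$, $4/5$ and $1/30$, which add up to 2. Give weight $m$ to the pattern with two items of the second size and one of the last. This fractional packing has weight $m+2=\ell(b)$, so $z_{DFF}=m+2$.

The negative items have total absolute value $61\delta<1/2$. In an integer packing, each item of the first size is therefore the only positive item of its bin. It needs negative items of total absolute value at least $30\delta$.

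The numbers $15,10,10,6,6,6,6,1$ add up to 60, and no subfamily has sum 30. Hence one of these two bins needs all $m$ items of the last size, and the other uses at least $31\delta$. This is possible, since $15+10+6=31$ and $10+6+6+6+1=29$, but it leaves no negative item. Every item of the second size then needs its own bin. □

### 4.2 Functions extended from the unit interval

The three constructions of [17] extend a maximal dual-feasible function $g:[0,1]\to[0,1]$. Such a function satisfies $g(y)+g(1-y)=1$ and $g(y)\le2y$ [17]. For $-1<x<0$, the extensions are as follows.

1. $f(x)=g(x+1)-\beta$, where $\beta\ge1$ and $\beta\ge g(y)+g(y')-g(y+y'-1)$ for all $y,y'\in[0,1]$ with $y+y'\ge1$.
2. $f(x)=tx+1-\pi$, where $1\le\pi\le t$ and $g$ has Lipschitz constant $t$.
3. $f(x)=tx+1-t$, where $t\ge1$ and $g(y)\le ty$ on $[0,1]$.

These functions are maximal, but they do not suffice for Theorem 1, even if $g$ and the parameters depend on the instance.

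**Proposition 6.** *Let $0<\varepsilon<1/4$ and $c:=1/2+\varepsilon$. For $2m$ items of size $c$ and $m$ items of size $-c$, one has $z_{DFF}=\mathrm{OPT}=m$. Every function $f$ of the three kinds above has $B(f)\le(1/2+2\varepsilon)m$.*

*Proof.* The items fit into $m$ bins, and the general DFF $x\mapsto\lfloor x/c\rfloor$ gives the bound $m$. It remains to estimate $B(f)/m=2g(c)+f(-c)$.

1. Averaging $\beta\ge1$ and $\beta\ge2g(c)-4\varepsilon$ gives $B(f)/m=g(c)+1-\beta\le1/2+2\varepsilon$.
2. Here $g(c)\le1/2+t\varepsilon$ and $f(-c)\le-tc$. Hence $B(f)/m\le1-t(1-c)\le c$.
3. Here $g(c)\le tc$, and again $B(f)/m\le1-t(1-c)\le c$. □

## 5 Conclusions

When no size exceeds the capacity, general dual-feasible functions determine the optimum of the cutting stock problem with negative sizes up to a term that is polylogarithmic in the number of items. For rational sizes, a function and a packing that certify this can be computed in time polynomial in the length of the list of items. An arbitrarily small excess over the capacity allows a gap that is linear in the number of items.

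The error term cannot be a constant, already for positive sizes [4, 16], but we do not claim that the exponent 4 is optimal. We also leave open whether $L$ can be removed from Theorem 1(a), and whether the running time can be made polynomial when the demands are written in binary.
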